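# On the Oracle Cost of Optimal Answers to Approximate Queries over Machine Learning Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A Precision-Target (PT) or Recall-Target (RT) query is usually answered by sorting the $n$ objects of a database with a cheap proxy and returning a prefix of that order. We ask how many calls to an expensive oracle are needed to do at least as well as the best prefix in hindsight, with no slack in either precision or recall. For PT queries, an algorithm that returns a prefix must probe almost every object. An algorithm that also uses its probes to repair the prefix needs far fewer. With target $\gamma$ and failure rate $\delta\to0$, the minimum is

$$(1+o(1))\,n\lambda^{1/3},\qquad \lambda=\frac{8\ln(1/\delta)}{\gamma(1-\gamma)\,n}=o(1),$$

with no assumption on the proxy. We also determine what the two assumptions of Ding, Amer-Yahia and Lakshmanan are worth. Proxy Quality changes the exponent from $1/3$ to $1/2$. Core Set Closure leaves even the leading constant unchanged, unless the size of the core set is known, in which case no call is needed. For RT queries we find the order of the optimal cost for every target, and its leading constant for selective queries with $\gamma\ge3/4$.

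## 1 Introduction

Many queries select objects by a predicate that only a human expert or a large neural model can evaluate. To avoid calling this *oracle* on every object, systems rank the database with a cheap *proxy*, probe a sample, and cut the ranking where a precision or recall target is likely to hold [7, 13]. The other measure, called the *complementary rate* (CR), determines how useful the answer is.

Ding, Amer-Yahia and Lakshmanan [2] ask for answers that are valid with high probability, use minimal oracle calls, and have maximal CR. Their algorithm PQA maximizes the expected CR among answers that use no probes, assuming that the law of the proxy's error is known (Proxy Quality). Their algorithm CSC minimizes oracle usage within a family of sampling plans, assuming Core Set Closure and a known core set size, but it has no guarantee on CR. Neither do their two algorithms for the general case.

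Their sampling algorithms aim at one object, the valid prefix $D_{k^*}$ of maximal CR, and settle for an estimate of it. *We ask how many oracle calls it takes to give up nothing relative to $D_{k^*}$.*

One might expect a linear cost, since a few labels can decide whether a long prefix is valid. This is correct if the answer must be a prefix. However, a probe both informs the cut and lets us correct the answer on the probed object. A large enough sample makes enough corrections to cover its own estimation error. We find the sample size at which this happens and prove that no adaptive strategy does better.

Our contributions are as follows.

- For PT queries, we determine the minimal oracle usage up to a factor $1+o(1)$, with and without Proxy Quality (§4.1).
- We determine the value of Core Set Closure for PT queries, and the cost of insisting on a prefix (§4.2).
- For RT queries with about $N$ true answers, we show that the cost is $\Theta(n(\ln(1/\delta)/N)^{1/3}+N)$, with exponent $1/2$ under Proxy Quality. We give the leading constants when $\gamma\ge3/4$ and the first term dominates (§4.3).

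The results are theoretical. Complete proofs are in the appendix.

## 2 Problem Studied

### 2.1 Use Case

**Example 1 (Cohort selection).** A hospital wants the patients similar to a given patient, at precision 0.9. Had physicians examined every record, the hospital could choose the proxy threshold of highest recall at that precision. It wants a cohort that no such threshold beats, from as few examinations as possible.

### 2.2 Query

We use the model of [2]. Let $D=\{x_1,\dots,x_n\}$ be sorted by proxy distance $dist^P$ to the query object, with ties broken by index. The *prefixes* are $D_k=\{x_1,\dots,x_k\}$ for $0\le k\le n$. The set $NN$ of *neighbors* consists of the objects whose oracle distance $dist^O$ is at most a radius $r$. The *label* $y_i$ is 1 if $x_i\in NN$ and 0 otherwise. Probing $x_i$ costs one oracle call and reveals $y_i$.

Write $N_A=|A\cap NN|$ and $N_k=N_{D_k}$. The precision of $A$ is $M_p(A)=N_A/|A|$ and its recall is $M_r(A)=N_A/|NN|$, with $0/0=1$. For a PT query, $A$ is *valid* if $M_p(A)\ge\gamma$, and its CR is $M_r(A)$. For an RT query the roles are exchanged.

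**Definition 1.** An answer $A\subseteq D$ is *prefix-optimal* if it is valid and its CR is at least that of every valid prefix. We write $D_{k^*}$ for a valid prefix of maximal CR.

**Problem 1.** Find the least budget $b$ such that some randomized adaptive algorithm, making at most $b$ oracle calls, returns a prefix-optimal answer with probability at least $1-\delta$ on every instance.

Throughout, $\gamma\in(0,1)$ is fixed, and

$$v=\gamma(1-\gamma),\qquad L=\ln(1/\delta).$$

## 3 Approach Overview

In the *general setting*, the labels are arbitrary and the probability is over the algorithm's coins. We compare it with the two assumptions of [2].

**Assumption 1 (Proxy Quality).** Given the proxy distances, the errors $dist^O(x_i)-dist^P(x_i)$ are i.i.d. with a known law. The labels are then independent, with known means $\phi_1\ge\dots\ge\phi_n$. The probability in Problem 1 is now also over the labels, and $D_{k^*}$ is still defined by the realized labels.

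**Assumption 2 (Core Set Closure).** The *core set* consists of the neighbors $x_i$ for which $D_i$ is valid, and $c$ denotes its size. For a PT query it is *closed* if it consists of the first $c$ neighbors. For an RT query the corresponding property, with the last $c$ neighbors, always holds.

Our algorithms *sample and repair*. They probe a random set $S$, choose a prefix that may be slightly invalid, delete the non-neighbors found in $S$, and add the neighbors found in $S$.

**Example 2.** Take a PT query with $\gamma=0.9$ and a prefix of 1000 objects containing 895 neighbors. It is invalid, and 100 probes cannot reliably detect this. If those probes find 10 non-neighbors, however, deleting them gives precision $895/990>0.9$ at no loss of recall.

In general, $b$ probes estimate the counts $N_k$ to within about $n/\sqrt b$ and make about $b$ repairs. These balance at $b\approx n^{2/3}$. Under Proxy Quality, the counts are known in advance to within about $\sqrt n$, so $b\approx\sqrt n$. Table 1 gives the precise results.

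| Setting | PT query | RT query |
|---|---|---|
| General | $n\left(\frac{8L}{vn}\right)^{1/3}$ | $n\left(\frac{8\kappa L}{N}\right)^{1/3}$ |
| Closure, $c$ unknown | as in general | as in general |
| Proxy Quality | $n\left(\frac{8L}{vn}\right)^{1/2}$ | $n\left(\frac{8\gamma L}{(1-\gamma)N}\right)^{1/2}$ |
| Closure, $c$ known | $0$ | not determined here |

*Table 1: Minimal oracle usage up to a factor $1+o(1)$. The RT column is for selective queries with $\gamma\ge3/4$, and $\kappa$ is defined in (2).*

## 4 Formal Analysis and Algorithms

To *sample at rate $p$* is to select each object independently with probability $p$. We estimate a sum over $D_k$ by adding its sampled terms, each divided by its sampling rate. Each algorithm uses coarse estimates (marked with a tilde) from a small pilot sample, and fine estimates (marked with a hat) from an independent sample $S$.

*Under Proxy Quality, no pilot is drawn, and both estimates are replaced by the known expectation.* To treat the two settings together, we put $\pi=p$ in the general setting and $\pi=1$ under Proxy Quality.

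We use the following form of Bernstein's maximal inequality; see [4].

**Fact 1.** Let $X_1,\dots,X_n$ be independent and centered, with $|X_i|\le a$ and total variance at most $V$. For every $t>0$,

$$\Pr\Big[\max_k\Big|\sum_{i\le k}X_i\Big|>\sqrt{2Vt}+at\Big]\le2e^{-t}.$$

### 4.1 Precision-Target Queries

**Theorem 1.** As $L\to\infty$ and $n/L\to\infty$, the least budget for PT queries is

$$(1+o(1))\Big(\frac{8n^2L}{v}\Big)^{1/3}\ \text{ in general},\qquad(1+o(1))\Big(\frac{8nL}{v}\Big)^{1/2}\ \text{ under Proxy Quality}.$$

Since $L$ may grow arbitrarily slowly, the costs are $\Theta(n^{2/3})$ and $\Theta(\sqrt n)$ for every sufficiently small fixed $\delta$.

#### 4.1.1 Algorithm Repair-PT

Let $w_i=y_i-\gamma$. The *surplus* of $A$ is $W(A)=\sum_{x_i\in A}w_i$, and $W_k=W(D_k)$. An answer is valid exactly when its surplus is nonnegative.

Given $\varepsilon>0$, choose a small constant $\eta$ and then a large constant $C_0$, both depending only on $\varepsilon$ and $\gamma$. Put $\Lambda=\ln(12/\delta)$ and $m_0=\lceil C_0(\Lambda+\ln n)\rceil$. If $n\le m_0$, we probe every object.

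**Algorithm 1: Repair-PT**

1. Compute estimates $\tilde W_k$ from a pilot that samples $x_i$ at rate $\min\{1,m_0/i\}$.
2. Let $K$ be the largest $k>m_0$ with $\tilde W_k\ge-\eta k$. If there is none, probe $D_{m_0}$ and return its neighbors. If $\tilde W_n\ge\eta n$, return $D$.
3. Define $p$ by $p^2\pi=8(1+\varepsilon)\Lambda/(vK)$. Sample $S$ from $D_K$ at rate $p$, probe it, and compute estimates $\hat W_k$.
4. Let $\tau=(v-4\eta)pK/2$, and let $k$ be the largest index in $[0,K]$ with $\hat W_k\ge-\tau$.
5. Return $A=(D_k\setminus S)\cup(S\cap NN)$.

Step 4 takes the longest prefix that might be valid, whereas a conservative method takes one that is certified to be valid. The repair in Step 5 adds about $vpK$ to the surplus, which covers the possible deficit of $2\tau$.

**Lemma 1.** Let $n>m_0$, $\delta\in(0,1)$ and $n'=\min\{n,|NN|/\gamma\}$. With probability at least $1-\delta$, Repair-PT returns a prefix-optimal answer after at most

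$$(1+\varepsilon)(8n'^2\Lambda/v)^{1/3}+3m_0\big(1+\ln(n/m_0)\big)$$

calls. Under Proxy Quality, the bound is $(1+\varepsilon)(8n'\Lambda/v)^{1/2}+m_0$.

Thus, for a given number of neighbors, the cost grows only polylogarithmically with the size of the database.

#### 4.1.2 Repair-PT Optimality

One experiment gives the lower bounds in both settings. Let $Q$ and $Q'$ be product laws on the labels, with means $\theta_i$ and $\theta_i'$. In the *hybrid* $H(Q,Q')$, each probe is answered according to $Q$. After the algorithm has returned its answer, the remaining labels are drawn from $Q'$.

We allow *fixed* objects, which have $\theta_i=\theta_i'\in\{0,1\}$. For the other, *free* objects we require $|\theta_i'-\theta_i|=o(\min\{\theta_i,1-\theta_i\})$ uniformly. Put $\chi_i=0$ for fixed objects, and otherwise

$$\chi_i=\frac{(\theta_i'-\theta_i)^2}{2\theta_i(1-\theta_i)}.\tag{1}$$

**Lemma 2 (Hybrid).** Fix $\varepsilon>0$ and let $L\to\infty$. Suppose that an algorithm with budget $b$ fails with probability at least $1/3$ in $H(Q,Q')$.

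(a) If $b\max_i\chi_i\le(1-\varepsilon)L$, it fails with probability $\omega(\delta)$ under $Q'$.

(b) If $\sum_i\chi_i\le(1-\varepsilon)L$, it fails with probability $\omega(\delta)$ under $Q$.

Part (a) changes the law of the probed labels and serves the general setting. Part (b) changes the law of the unprobed labels and applies even when the algorithm knows $Q$.

**Lemma 3.** Fix $\beta\in(0,1)$, let $\sqrt n\ll b\ll n$, and put $a=vb/(2n)$. Fix the labels of at most $\beta vb/4$ objects. Give the other objects mean $\gamma-a$ under $Q$, mean $\gamma+\beta a$ under $Q^+$, and mean $\gamma-(2+\beta)a$ under $Q^-$. Then every PT algorithm with budget $b$ fails with probability at least $1/2-o(1)$ in $H(Q,Q^+)$ or in $H(Q,Q^-)$.

Theorem 1 follows from Lemmas 1–3 (Appendix A.3).

### 4.2 Core Set Closure and Prefix Answers

**Theorem 2.** For PT queries in the regime of Theorem 1:

(a) If the core set is promised to be closed but $c$ is unknown, the least budget is still $(1+o(1))(8n^2L/v)^{1/3}$. The same holds if the proxy errors are i.i.d. with an unknown law.

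(b) If the core set is closed and $c$ is known, then $D_{\min\{n,\lfloor c/\gamma\rfloor\}}$ is always prefix-optimal, so no oracle call is needed.

(c) If the answer must be a prefix, the least budget is $(1-o(1))n$, even under Proxy Quality.

Part (b) is the setting in which CSC answers PT queries. Together, (a) and (b) show that the useful information there is the number $c$, which already determines an optimal answer.

### 4.3 Recall-Target Queries

The cost of an RT query depends on how rare the neighbors are. We therefore give the algorithm an integer $N\le n/2$ such that $|NN|\in[N,2N]$. Under Proxy Quality, the promise is $\sum_i\phi_i\in[N,2N]$. Define

$$R(\alpha)=\sqrt{\frac\alpha\gamma}+\sqrt{\frac{1-\alpha}{1-\gamma}},\qquad\kappa=\max_{0\le\alpha\le\gamma}(\gamma-\alpha)^2R(\alpha)^2.\tag{2}$$

On $[0,\gamma]$ we have $1\le R(\alpha)\le v^{-1/2}$, the upper bound by Cauchy–Schwarz. Hence $\gamma^2/(1-\gamma)\le\kappa\le\gamma/(1-\gamma)$. Set

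$$\kappa_*=\kappa,\quad b_*=n(8\kappa_*L/N)^{1/3}\quad\text{in general},$$

$$\kappa_*=\gamma/(1-\gamma),\quad b_*=n(8\kappa_*L/N)^{1/2}\quad\text{under Proxy Quality}.$$

**Theorem 3.** In either setting, as $L\to\infty$ and $N/L\to\infty$, the least budget for RT queries is $\Theta(b_*+N)$. If $\gamma\ge3/4$ and $N=o(b_*)$, it is $(1+o(1))b_*$.

The condition $N=o(b_*)$ holds for $N=O(n^{3/4})$ in general, and for $N=O(n^{2/3})$ under Proxy Quality. For such queries, the theorem can be read in terms of the core set size $c\approx(1-\gamma)|NN|$. CSC obtains validity by probing a fraction of about $L/c$ of the database. Prefix-optimality takes a fraction of order $(L/c)^{1/2}$ with Proxy Quality and $(L/c)^{1/3}$ without it.

#### 4.3.1 Algorithm Repair-RT

Deleting non-neighbors does not improve recall. It does make room for a random set $U$ of unprobed objects from beyond the prefix, and these supply the missing neighbors. The sampling rates can therefore be chosen to minimize variance.

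Fix $\varepsilon\in(0,1/2]$ and a small constant $\eta=\eta(\varepsilon,\gamma)$. If $N\ge\eta^3n$, we probe every object and return $NN$.

**Algorithm 2: Repair-RT**

1. Compute estimates $\tilde N_i$ from a pilot at rate $\sqrt{L/N}$, and reset $N\leftarrow\tilde N_n$. Let $h,h_1,h_2$ be the first indices at which $\tilde N_i/N$ reaches $\gamma-\eta$, $\gamma+\eta$ and $\gamma+2\eta$. Put $\alpha=h/n$.
2. Define $p$ by $p^2\pi=8(1+\varepsilon)^4\kappa_*L/N$. In the general setting with $\alpha\le\gamma$, put
$$R=R(\alpha),\qquad p_1=\frac{p}{R\sqrt{\gamma(\alpha+\eta)}},\qquad p_2=\frac{p-\alpha p_1}{1-\alpha}.$$
Otherwise put $R=v^{-1/2}$ and $p_1=p_2=p$.
3. Sample $S$ at rate $p_1$ on $D_h$ and rate $p_2$ elsewhere. Probe it and compute estimates $\hat N_i$.
4. Put $\Delta=pNvR/((1+\varepsilon)\sqrt{\kappa_*})$. Call $i\ge h$ a *candidate* if $\hat N_i\ge\gamma\hat N_n-\Delta/2$. Let $k$ be a candidate maximizing $\hat N_k/k$. If $k\le N/\eta$, probe $D_k$ and add it to $S$.
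5. Sample $U$ from $D_j\setminus D_k$ at rate $u$, without probing it, using the first rule that applies:
   - (a) If $k\le N/\eta$ or $k\ge h_1$, take $j=n$ and $u=0$.
   - (b) If some $j\ge h_2$ has $\hat N_j/j\ge(1-\sqrt p)\hat N_k/k$, take that $j$ and $u=\Delta/(\hat N_j-\hat N_k)$.
   - (c) Take $j=n$ and $u=\max\{0,\ \Delta/((1-\gamma)N)-p_2\}$.
6. Return $A=((D_k\cup U)\setminus S)\cup(S\cap NN)$.

**Lemma 4.** In the regime of Theorem 3, let $\gamma\ge3/4$. With probability $1-o(\delta)$, Repair-RT returns a prefix-optimal answer after at most $(1+\varepsilon)^2(1+o(1))b_*+O_{\varepsilon,\gamma}(N)$ calls. For $\gamma<3/4$, the same holds with $\kappa_*$ replaced by a large enough constant depending on $\gamma$.

#### 4.3.2 Repair-RT Optimality

**Lemma 5.** In the regime of Theorem 3, for every $\gamma$ and in either setting:

(a) If $N=o(n)$, the least budget is at least $(1-o(1))b_*$.

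(b) The least budget is $\Omega(N)$.

Lemmas 4 and 5 give Theorem 3, on letting $\varepsilon\to0$ for the leading constant. When $N=\Omega(n)$, part (b) alone is the required lower bound, because $b_*=o(n)$.

## 5 Related Work

**Selection with proxies.** Kang et al. [7] introduced PT and RT queries under an oracle budget. Their answers already include the sampled positives. The near-neighbor model, the core set and both assumptions come from Ding et al. [2]. BARGAIN [13] gives finite-sample validity and shows that RT queries are hard when positives are very rare. ACTIS [9] tunes two-threshold cascades for given precision and recall targets. Hou et al. [5] measure empirically how far cascades fall short of thresholds chosen in hindsight. To our knowledge, no earlier method provably matches the CR of the best prefix with $o(n)$ calls.

**Expensive predicates.** The closest earlier idea is due to Joglekar et al. [6]. They take both targets as input, model tuples as independent within groups, and randomly discard, return or evaluate each tuple. With known selectivities, their plan costs within $O(\sqrt n)$ of the best plan of that form. With unknown selectivities, they suggest a sample of order $n^{2/3}$ as a rule of thumb. Our set $U$ uses their device of returning random unevaluated tuples. In our problem the second target is an unknown optimum and the labels may be arbitrary. Our bounds are also tight against all adaptive algorithms.

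**Learning thresholds.** Tao [12] shows that finding an exactly optimal monotone classifier takes $\Omega(n)$ probes even on a line, and gives much cheaper $(1+\varepsilon)$-approximations. Theorem 2(c) is the analogue of that lower bound for a precision target. Theorem 1 avoids it by relaxing the form of the answer while keeping its quality.

**Statistical tools.** Removing the defects found in a sample goes back to rectifying inspection [3]. The rates $p_1,p_2$ are a regularized Neyman allocation [11]. Lemma 2 is a change-of-measure argument in the tradition of [1, 8]. The balance that produces the exponent $2/3$ is familiar from explore-then-commit bandit strategies [10].

## 6 Conclusion and Discussion

For PT queries and selective RT queries, the best proxy prefix can be matched in both measures by probing a vanishing fraction of the database, with no assumption on the proxy. Knowing the law of the proxy's error reduces that fraction from a cube root to a square root.

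The leading constants are asymptotic in $\delta\to0$, and we have not tuned the algorithms for small databases. For RT queries, we have not determined the constant when $\gamma<3/4$ or $N=\Omega(b_*)$, nor the cost when $c$ is known exactly.

## References

[1] H. Chernoff. A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations. *Ann. Math. Statist.* 23, 1952.

[2] D. Ding, S. Amer-Yahia, L. V. S. Lakshmanan. On efficient approximate queries over machine learning models. arXiv:2206.02845, 2022.

[3] H. F. Dodge, H. G. Romig. *Sampling Inspection Tables*, 2nd ed. Wiley, 1959.

[4] D. A. Freedman. On tail probabilities for martingales. *Ann. Probab.* 3, 1975.

[5] N. Hou, K. Zhao, J. Xie, J. X. Yu. Cascadeability and the realization gap: An empirical study of LLM-powered semantic filtering. arXiv:2611.23898, 2026.

[6] M. Joglekar, H. Garcia-Molina, A. Parameswaran, C. Ré. Exploiting correlations for expensive predicate evaluation. arXiv:1411.3374, 2014.

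[7] D. Kang, E. Gan, P. Bailis, T. Hashimoto, M. Zaharia. Approximate selection with guarantees using proxies. *PVLDB* 13(11), 2020.

[8] T. L. Lai, H. Robbins. Asymptotically efficient adaptive allocation rules. *Adv. Appl. Math.* 6, 1985.

[9] N. Marchant, R. Borovica-Gajic, B. Rubinstein, O. Ohrimenko. ACTIS: Adaptive cascade tuning for semantic filters with statistical guarantees. arXiv:2611.35595, 2026.

[10] T. Lattimore, C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.

[11] J. Neyman. On the two different aspects of the representative method. *J. Roy. Statist. Soc.* 97, 1934.

[12] Y. Tao. Monotone classification with relative approximations. arXiv:2506.10775, 2025.

[13] S. Zeighami, S. Shankar, A. Parameswaran. Cut costs, not accuracy: LLM-powered data processing with guarantees. arXiv:2509.02896, 2025.

## A Appendix

The bounds of Lemmas 1 and 4 become hard budgets by stopping the algorithm when their worst-case value is reached.

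In the lower bounds we may assume that a probe reveals only a label. In the general setting, take oracle outputs with two values. Under Proxy Quality, any nonincreasing sequence $\phi$ arises from errors uniform on $[0,1]$ and $dist^P(x_i)=r-\phi_i$, with $r=2$. Given a label, the algorithm can then simulate the oracle distance itself.

### A.1 Proof of Lemma 1

We use six events, each failing with probability at most $2e^{-\Lambda}=\delta/6$.

*The pilot.* For $i>m_0$, the error $\tilde W_i-W_i$ is a sum of independent centered terms bounded by $i/m_0$, with total variance at most $i^2/m_0$. Apply Fact 1 with $t=\Lambda+\ln n\le m_0/C_0$ and take a union bound. This gives the first event:

$$|\tilde W_i-W_i|\le\eta i\quad\text{for all }i>m_0.$$

The second event, also from Fact 1, is that the pilot has size at most $2m_0(1+\ln(n/m_0))$.

Every valid prefix longer than $m_0$ passes the test that defines $K$, and $\tilde W_n\ge\eta n$ implies $W_n\ge0$. So both early exits are prefix-optimal.

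Otherwise $k^*\le K$ and $W_K\ge-2\eta K$. If $K=n$, then $W_K\le2\eta K$. If $K<n$, then $W_{K+1}<0$, so $W_K<1\le2\eta K$. Hence $|W_K|\le2\eta K$.

*The cut.* Since $w_i^2=v+(1-2\gamma)w_i$, the total variance of the terms of $\hat W_K-W_K$ is at most $(v+2\eta)K/\pi$. Under Proxy Quality, $K$ is deterministic, and we apply the identity in expectation, using $|\tilde W_K|\le\eta K$. The third event is

$$\max_{i\le K}|\hat W_i-W_i|\le\sqrt{\frac{2(v+2\eta)K\Lambda}{\pi}}+\frac\Lambda\pi\le\frac{pK}2\left(\sqrt{\frac{v(v+2\eta)}{1+\varepsilon}}+p\right)\le\tau.$$

The last step holds for small $\eta$ and large $C_0$, because $K/\Lambda\ge C_0$ makes $p$ small. Therefore $k\ge k^*$ and $W_k\ge-2\tau$. In particular, $N_A\ge N_k\ge N_{k^*}$.

*The repair.* Let $\xi_i$ indicate $x_i\in S$. Since $pK/\Lambda\ge\sqrt{C_0}$, Fact 1 gives the last three events:

$$\max_{j\le K}\Big|\sum_{i\le j}(\xi_i-p)w_i\Big|\le\eta pK,\qquad N_S\ge(\gamma-3\eta)pK,\qquad|S|\le(1+\eta)pK.$$

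Consequently

$$W(A)=(1-p)W_k-\sum_{i\le k}(\xi_i-p)w_i+(1-\gamma)N_S\ge-2\tau+(v-4\eta)pK=0.$$

So $A$ is prefix-optimal. The cost bound follows from the definition of $p$ and from $K\le\min\{n,|NN|/(\gamma-2\eta)\}$. ∎

### A.2 Proof of Lemma 2

For a free object, write $Q_i'(y)/Q_i(y)=1+z$. Then $z=o(1)$, and under $Q$ it has mean 0 and variance $2\chi_i$. So under $Q$, the variable $\ln(Q_i/Q_i')$ has mean $(1+o(1))\chi_i$ and variance $O(\chi_i)$. The same holds with the two laws exchanged.

Consider the joint law of the algorithm's coins and all the labels. Let $H$ be the hybrid and $S$ the probed set. Then

$$\ln\frac{dH}{dQ'}=\sum_{x_i\in S}\ln\frac{Q_i(y_i)}{Q_i'(y_i)},\qquad\ln\frac{dH}{dQ}=\sum_{x_i\notin S}\ln\frac{Q_i'(y_i)}{Q_i(y_i)}.$$

For (a), take the first sum in the order of probing. Under $H$, its conditional means total at most $(1-\varepsilon+o(1))L$, and its martingale part has variance $O(L)$. For (b), condition on the coins and the probe results. The second sum then has independent terms, with the same bounds on mean and variance.

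By Chebyshev's inequality, the relevant sum is at most $(1-\varepsilon/2)L$ with $H$-probability $1-o(1)$. The failure probability under $Q'$, respectively $Q$, is therefore at least $(1/3-o(1))e^{-(1-\varepsilon/2)L}=\omega(\delta)$. ∎

### A.3 Proof of Lemma 3 and Theorem 1

Let $X$ be the number of unprobed free objects omitted from the answer $A$. It has the same law in both hybrids. The following estimates hold with probability $1-o(1)$, since all random fluctuations have order $\sqrt n=o(b)$.

In $H(Q,Q^+)$, the unprobed free objects have surplus $\beta vb/2+o(b)$. The probed free objects have surplus $o(b)$, and the fixed objects have surplus at least $-\beta vb/4$. So $D$ is valid, and $A$ must contain every neighbor. If $X>\sqrt b$, then $A$ misses a neighbor with probability $1-o(1)$.

In $H(Q,Q^-)$, the probed free neighbors contribute at most $vb+o(b)$ to $W(A)$. The unprobed free objects have surplus $-(1+\beta/2)vb+o(b)$, and omitting $X$ of them adds at most $X$. Thus

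$$W(A)\le-\beta vb/4+X+o(b),$$

and $A$ is invalid if $X\le\sqrt b$. The two success probabilities therefore sum to at most $1+o(1)$. This proves Lemma 3.

For these laws, (1) gives $\chi_i=(1+o(1))(1+\beta)^2vb^2/(8n^2)$. Let $b$ be $1-\varepsilon$ times the leading term in Theorem 1, take $\beta=\varepsilon/2$, and fix no labels. Lemma 2(a) rules out this budget in the general setting. Lemma 2(b) rules it out under Proxy Quality, with $\phi_i=\gamma-a$.

The upper bounds follow from Lemma 1, since $\Lambda\sim L$ and the terms involving $m_0$ are of lower order. ∎

### A.4 Proof of Theorem 2

**(a)** Only the lower bounds need proof. Under $Q^+$ and $Q^-$ above, the labels are i.i.d. They arise from proxy distances equal to $r$ and i.i.d. errors in $\{-1,1\}$. This proves the claim about an unknown law.

For closure, keep $b$ and $\beta$ as in the general lower bound, and put $\zeta=\beta v/10$ and $\ell=\zeta an$. Arrange $D$ in four blocks:

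1. $\lceil4\ell/(1-\gamma)\rceil$ fixed neighbors;
2. $\lfloor\zeta n\rfloor$ free objects;
3. $\lceil3\ell/\gamma\rceil$ fixed non-neighbors;
4. the remaining objects, all free.

At most $4\ell/v+2\le\beta vb/4$ labels are fixed. By Lemmas 3 and 2(a), the algorithm fails with probability $\omega(\delta)$ under $Q^+$ or under $Q^-$.

Under either law, $\max_i|W_i-\mathbb EW_i|\le\ell/2$ except with probability $\exp(-\Omega(b^2/n))$. This is $o(\delta)$, because $b^2/n$ has order $L(n/L)^{1/3}$.

Prefixes ending in block 1 are always valid. Under $Q^+$, we have $\mathbb EW_i\ge\ell-O(1)$ after block 1, so all prefixes are valid. Under $Q^-$, we have $\mathbb EW_i\ge\ell-O(1)$ in block 2 and $\mathbb EW_i\le-\ell+O(1)$ in block 4. The core set then consists of the neighbors in blocks 1 and 2.

In both cases the core set is closed with probability $1-o(\delta)$. Hence the algorithm fails with probability more than $\delta$ on some closed instance.

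**(b)** If a valid prefix contains a neighbor, its last neighbor is in the core set. By closure, a valid prefix therefore contains at most $c$ neighbors. If $c>0$, the $c$-th neighbor is in the core set, so its index is at most $c/\gamma$. The stated prefix thus has at least $c$ neighbors and at most $c/\gamma$ objects. It is prefix-optimal.

**(c)** Let $\phi_i=\gamma$ and fix $\varepsilon>0$. We may suppose that the algorithm probes a set $S$ of exactly $\lfloor(1-\varepsilon)n\rfloor$ objects. With probability at least $3/4$, $|W(S)|\le\sqrt n$. Given the probe results, each of the events $W(D\setminus S)>\sqrt n$ and $W(D\setminus S)<-2\sqrt n$ has probability bounded away from zero, by the central limit theorem.

If the returned prefix is longer than $n-n^{1/4}$, the second event makes it invalid. Otherwise the first event makes $D$ valid. The answer then fails unless the last $\lfloor n^{1/4}\rfloor$ objects are all non-neighbors, which has unconditional probability $o(1)$. So the failure probability is bounded away from zero, whereas $\delta\to0$. ∎

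### A.5 Proof of Lemma 4

Probing everything costs $O(N/\eta^3)$ when $N\ge\eta^3n$, so assume that Algorithm 2 runs. Constants in $O(\cdot)$ depend only on $\gamma$, and $o(\cdot)$ is taken with $\varepsilon,\eta$ fixed. Unless stated otherwise, we apply Fact 1 with $t=L+\sqrt L$, so each application fails with probability $o(\delta)$. Note that $p\to0$, $pN\gg L+\ln N$ and $\Delta=\Theta(pN)$.

**Step 1: the pilot and the rates.** Fact 1 gives $\max_i|\tilde N_i-N_i|=o(N)$. After the reset, $N_n=(1+o(1))N$. Also $N_h/N$, $N_{h_1}/N$ and $N_{h_2}/N$ tend to $\gamma-\eta$, $\gamma+\eta$ and $\gamma+2\eta$.

The pilot costs $o(pn)$, the main sample costs $(1+o(1))pn$, and probing $D_k$ costs at most $N/\eta$. This proves the cost bound.

When the rates are chosen from $R(\alpha)$, the inequality $\alpha p_1\le p\sqrt{\alpha/\gamma}/R$ gives $p_2\ge p/(R\sqrt{(1-\gamma)(1-\alpha)})$. In all cases, $p_1=O(p/\sqrt\eta)$, $p_2=O(p)$, and

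$$(\gamma-\alpha)R\le\sqrt{\kappa_*}.\tag{3}$$

For $\gamma\ge3/4$, the bound $R\le v^{-1/2}$ also gives

$$p_{\min}:=\min\{p_1,p_2\}\ge(1-\eta)\,p\sqrt{(1-\gamma)/\gamma}.\tag{4}$$

**Step 2: estimation errors.** Let $e_i=\hat N_i-N_i$. Let $(\pi_1,\pi_2)$ be $(p_1,p_2)$ in general and $(1,1)$ under Proxy Quality. Define

$$s_1^2=\frac{2\gamma NL}{\pi_1},\qquad s_2^2=\frac{2(1-\gamma)NL}{\pi_2},\qquad s^2=(1-\gamma)^2s_1^2+\gamma^2s_2^2.$$

By the choice of rates and of $p$,

$$s^2=2v^2NL\Big(\frac1{\gamma\pi_1}+\frac1{(1-\gamma)\pi_2}\Big)\le(1+O(\sqrt\eta))\frac{2v^2R^2NL}{\pi}=(1+O(\sqrt\eta))\frac{\Delta^2}{4(1+\varepsilon)^2}.$$

Fact 1 gives the following bounds. Its linear term is negligible because $\pi N\gg L$.

$$|e_h|\le(1+O(\eta))s_1,\qquad\max_{i\ge h}|e_i-e_h|\le(1+O(\eta))s_2,$$

$$|e_h-\gamma e_n|\le(1+O(\eta))s,\qquad\max_{h\le i\le h_2}|e_i-e_h|=O(\sqrt\eta)\Delta.$$

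For small $\eta$, it follows that $|e_i-\gamma e_n|\le(1-\varepsilon/2)\Delta/2$ on $[h,h_2]$. Prefixes shorter than $h$ are invalid. Those longer than $h_2$ are valid and are candidates. Therefore $k^*$ is a candidate, and the chosen candidate satisfies

$$N_k\ge\gamma N_n-(1-\varepsilon/4)\Delta.\tag{5}$$

**Step 3: the precision lost by choosing $k$.** Let $\ell=\ln(M_p(D_{k^*})/M_p(D_k))$. Since $\hat N_k/k\ge\hat N_{k^*}/k^*$,

$$\ell\le\frac{e_k}{N_k}-\frac{e_{k^*}}{N_{k^*}}+O(p^2).\tag{6}$$

Both denominators lie between $(\gamma-o(1))N$ and $(1+o(1))N$. Write each error as $e_h+(e_i-e_h)$ and apply Cauchy–Schwarz:

$$\ell\le(1+O(\eta))\frac{(1-\gamma)s_1+2s_2}{\gamma N}\le\frac{\sqrt{1+4/\gamma^2}}{2}\cdot\frac{\Delta}{\gamma N}.$$

For $\gamma\ge3/4$, the first factor on the right is at most $1.43$. The second is at most $p(1-\gamma)\gamma^{-3/2}$, because $R\le v^{-1/2}$ and $\kappa_*\ge\gamma^2/(1-\gamma)$. Since $\sqrt{1-\gamma}/\gamma\le2/3$, (4) yields

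$$\ell\le0.96\,p_{\min}.\tag{7}$$

For $\gamma<3/4$, we still have $p_{\min}=\Omega(p)$. Enlarging $\kappa_*$ makes $\Delta/(pN)$ small enough for (7) and preserves (3) and (5). The rest of the proof holds for every $\gamma$.

Under rule (c) we have the stronger bound

$$\ell\le O(\sqrt\eta)\,p.\tag{8}$$

If $k^*\le h_2$, this follows from (6), the last bound of Step 2, and $|N_k-N_{k^*}|=O(\eta N)$. If $k^*>h_2$, the test in rule (b) failed at $j=k^*$, so $\ell\le-\sqrt p+O(p)<0$.

**Step 4: the effect of the repair.** Let $G=N_A-N_k\ge0$. Apply Fact 1 to the sampled neighbors, uniformly over suffixes. Then apply it to $U$ given $S$, noting that $u=O(p/\eta)$. We obtain

$$G\ge p_2(N_n-N_k)+u(N_j-N_k)-o(pN).\tag{9}$$

For $i\ge h$, put $\mu_i=p_1h+p_2(i-h)\ge p_{\min}i$. If also $i>N/\eta$, then $D_i$ has $O(\eta i)$ neighbors. By Fact 1 with $t=\eta^2pi$, the sample contains at least $\mu_i-O(\sqrt\eta)pi$ non-neighbors of $D_i$. Summed over these $i$, the failure probabilities total $O(e^{-\eta pN}/(\eta^2p))=o(\delta)$.

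The sample contains $O(pN)$ neighbors beyond $D_h$. Hence, if $k>N/\eta$,

$$|A|\le k-\mu_k+(1+o(1))\,u(j-k)+O(\sqrt\eta)\,pk.\tag{10}$$

**Step 5: validity.** If $k\ge h_1$, then $D_k$ is valid, and so is $A$. Otherwise $N_n-N_k\ge(1-\gamma-2\eta)N$. By (5), it suffices to show $G\ge(1-O(\eta))\Delta$.

Under rule (b), $N_j-N_k\ge(\eta-o(1))N$, so (9) gives $G\ge(1-o(1))\Delta$. Under rule (c), the bound follows from $p_2+u\ge\Delta/((1-\gamma)N)$.

In the remaining case, $k\le N/\eta$, so $\alpha=O(\eta^2)$ and $p_2\ge(1-O(\eta))p$. By (3), $\Delta\le(1+O(\eta))p(1-\gamma)N/(1+\varepsilon)$. Thus $G\ge\Delta$.

**Step 6: precision.** If $k\le N/\eta$, then $A$ contains only neighbors. Otherwise we must show

$$|A|\le k(1+G/N_k)e^{-\ell}.\tag{11}$$

If $u=0$, this follows from (7) and (10).

Under rule (b), $j/N_j\le(1+o(1))k/N_k$. Since $N_j-N_k\ge(\eta-o(1))N$, we get $j-k\le(1+o(1))(N_j-N_k)k/N_k$. So (10) gives

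$$|A|\le k\big(1+\Delta/N_k-p_{\min}+O(\sqrt\eta)p\big).$$

Together with (7) and $G\ge(1-o(1))\Delta$, this proves (11).

Under rule (c) with $u>0$, substitute $\mu_k+p_2(n-k)=pn$ in (10):

$$|A|\le k+\frac{\Delta(n-k)}{(1-\gamma)N}-pn+O(\sqrt\eta)pn.$$

By (8), the right side of (11) is at least $k+k\Delta/(\gamma N)-O(\sqrt\eta)pn$. Apart from the $O(\sqrt\eta)pn$ terms, it exceeds the bound on $|A|$ by

$$pn-\frac{\Delta(\gamma n-k)}{vN}\ge pn\Big(1-\frac{(\gamma-\alpha)R}{(1+\varepsilon)\sqrt{\kappa_*}}\Big)\ge\frac{\varepsilon\,pn}{1+\varepsilon},$$

where we used $k\ge\alpha n$ and (3). For small $\eta$, this proves (11). ∎

### A.6 Proof of Lemma 5

**(a)** Fix $\varepsilon\in(0,1)$, and let $b=\lfloor(1-\varepsilon)b_*\rfloor$ and $p=b/n$. Fix $\alpha\in(0,\gamma)$ and a small $\beta>0$, and put $N'=(1+\beta)N$. The *head* is $D_h$, where $h=\lfloor\alpha n\rfloor$, and the *tail* is the rest of $D$. Define

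$$\rho_1=\frac{\gamma N'}{\alpha n},\qquad\rho_2=\frac{(1-\gamma)N'}{(1-\alpha)n},\qquad g=\frac1{\rho_2}-\frac1{\rho_1}=\frac{(\gamma-\alpha)n}{vN'},$$

$$d=\frac{(1+\beta)b}{2g},\qquad a=\frac d{vN'}=\frac{(1+\beta)p}{2(\gamma-\alpha)}.$$

Then $d=\Theta(pN)$ and $\sqrt N\ll d\ll N$. Split $a=a_1+a_2$ into positive parts, to be chosen below. We use three product laws with the following means.

| Law | Head | Tail |
|---|---|---|
| $Q$ | $\rho_1(1-2a)$ | $\rho_2$ |
| $Q^\pm$ | $\rho_1(1-2a\mp a_1)$ | $\rho_2(1\pm a_2)$ |

The law $Q$ is an admissible Proxy Quality instance. Under $Q^\pm$, the promise $|NN|\in[N,2N]$ fails with probability $o(\delta)$. The estimates below hold with probability $1-o(1)$ in each hybrid $H(Q,Q^\pm)$.

*The benchmark.* Let $\sigma=\gamma N_n-N_h$ be the shortfall of the head. Answering probes from $Q$ shifts its mean by $O(p^2N)$, and its fluctuations have order $\sqrt N$. So $\sigma=(2\pm1+o(1))d$.

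For a set $B$, define $Z(B)=|B|-N_B\,h/N_h$. Then

$$\frac1{M_p(B)}=\frac h{N_h}+\frac{Z(B)}{N_B},\qquad\frac h{N_h}=\frac{1+o(1)}{\rho_1}.$$

Generate each label by comparing an independent uniform variable with the mean that applies to it. The tail labels then lie between two i.i.d. sequences with means $(1+o(1))\rho_2$. Hence the shortest valid prefix $B$ ends $(1+o(1))\sigma/\rho_2$ objects into the tail, and

$$Z(B)=g\sigma+o(b),\qquad N_B=(\gamma+o(1))N'.$$

A prefix-optimal answer $A$ must therefore satisfy

$$N_A-N_h\ge\sigma,\qquad Z(A)\le(g\sigma+o(b))\,N_A/N_B=O(b).\tag{12}$$

*The answer.* We may assume that $A$ contains all probed neighbors and no probed non-neighbor, since this improves both measures. Suppose that it omits $m_1$ unprobed head objects and includes $m_2$ unprobed tail objects. Let $b_2$ be the number of probes in the tail. The statistic

$$X=\rho_2(m_2+b_2)-\rho_1m_1$$

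has the same law in both hybrids. With $m=b+m_1+m_2$, Chebyshev's inequality gives

$$N_A-N_h=X+o(m/g).$$

At most $b-b_2$ probes fall in the head, so

$$|A|-h\ge m_2+b_2-m_1-b=X/\rho_2+(\rho_1/\rho_2-1)m_1-b.$$

Consequently

$$Z(A)\ge gX+(\rho_1/\rho_2-1)m_1-b-o(m).\tag{13}$$

Suppose that $A$ is prefix-optimal. By (12), $gX\ge-o(m)$. Since $\rho_1/\rho_2$ is a constant greater than 1, (12) and (13) give $g|X|+m_1=O(b)+o(m)$. Also $m_2=O(g|X|+m_1)$, so $m=O(b)$. Then $N_A/N_B=1+o(1)$, and (12) and (13) yield

$$\sigma-o(d)\le X\le\sigma+b/g+o(d).$$

Success in $H(Q,Q^+)$ thus requires $X\ge(3-o(1))d$. Success in $H(Q,Q^-)$ requires $X\le(1+2/(1+\beta)+o(1))d$. These ranges are disjoint, so the algorithm fails with probability at least $1/2-o(1)$ in one of the hybrids.

*Changing the law.* By (1), $\chi_i\sim\rho_1a_1^2/2$ on the head and $\chi_i\sim\rho_2a_2^2/2$ on the tail.

In the general setting, choose $a_1:a_2=\rho_1^{-1/2}:\rho_2^{-1/2}$. This makes all probes equally informative, and

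$$b\max_i\chi_i\sim\frac{pa^2N'}{2R(\alpha)^2}=\frac{(1+\beta)^3p^3N}{8(\gamma-\alpha)^2R(\alpha)^2}.$$

Under Proxy Quality, choose $a_1=(1-\gamma)a$ and $a_2=\gamma a$. Then

$$\sum_i\chi_i\sim\frac{va^2N'}2=\frac{(1+\beta)^3vp^2N}{8(\gamma-\alpha)^2}.$$

Take $\beta$ small. Take $\alpha$ close to a maximizer in (2) in the first case, and close to 0 in the second. Each expression is then at most $(1-\varepsilon)L$. By Lemma 2, the failure probability is $\omega(\delta)$, so the budget $b$ does not suffice.

**(b)** Put $m=2N$. Let $\phi_i=1-1/m$ for $i\le m$ and $\phi_i=0$ otherwise, and suppose that $b\le vm/2$. With probability at least $7/8$, every probe in $D_m$ finds a neighbor. Condition on such a run. We may assume $A\subseteq D_m$.

With conditional probability at least $1/4$, the prefix $D_m$ has no non-neighbor. Each unprobed object of $D_m$ is its only non-neighbor with conditional probability at least $1/(4m)$. There are three cases.

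- If $|A|<\gamma m$, then $A$ is invalid when $D_m$ has no non-neighbor.
- If $\gamma m\le|A|<m$, then $A$ is less precise than the valid prefix $D_m$ when the only non-neighbor lies in $A$. At least $vm/2$ unprobed positions have this effect.
- If $A=D_m$, then $A$ is less precise than the valid prefix $D_{\lceil\gamma m\rceil}$ when the only non-neighbor lies beyond that prefix. At least $vm/2-1$ unprobed positions have this effect.

In every case the algorithm fails with probability bounded away from zero, on labelings with $|NN|\in\{m-1,m\}$. Since $\delta\to0$, this proves the bound in both settings. ∎
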